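# Constrained Codes for Rank Modulation on Arrays: Which Interference Patterns Can Be Avoided at Full Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buzaglo and Yaakobi showed that high-low-high patterns can be removed from a row of rank-modulated flash cells with no loss in capacity. We determine, for arrays of every dimension $d$, which patterns of aggressors around a victim cell have this property. A constraint is given by a finite family $\mathcal U$ of finite sets of offsets: no cell may be exceeded in rank by more than $k$ at all the offsets of a set in $\mathcal U$. Let the array have $n$ cells, and let $k=\lceil n^\epsilon\rceil$ with $0<\epsilon<1$. We prove that the capacity is 1 if and only if $\mathcal U$ satisfies two explicit geometric conditions. The redundancy per cell is then $O(\log\log(n/k))$, and otherwise it is $\Omega(\log(n/k))$.

For $d\le 2$, and in every dimension for nearest-neighbor families and symmetric coupling models, the constraints of capacity 1 fall into just two classes, with redundancy $\Theta(1)$ and $\Theta(\log\log(n/k))$ per cell. We also find the capacity of every constraint of capacity 1 when it is combined with error correction.

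## I. Introduction

A flash memory stores data as charge in an array of cells. In the rank modulation scheme [1] only the order of the charges matters, so $n$ cells hold a permutation. The scheme helps against overshoot and leakage. It remains exposed to inter-cell interference (ICI) [2], in which a weakly charged cell, the *victim*, gains voltage from strongly charged cells nearby, the *aggressors*.

Sala and Dolecek [3] proposed to limit ICI by restricting the permutations. They required adjacent ranks to differ by at most $k=\lceil n^\epsilon\rceil$, and showed that the capacity, which is the fraction of $\log n!$ that survives, equals $\epsilon$. Buzaglo and Yaakobi [4], [5] asked only that each cell be close to one of its two neighbors, and obtained $(1+\epsilon)/2$. They also discovered that forbidding just the high-low-high patterns leaves the capacity at 1. Thus some forms of interference can be eliminated at no cost in rate, and others cannot.

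These results concern three constraints on a single row. Real memories are two- or three-dimensional, and their harmful patterns depend on the device. Constrained codes for such arrays have been developed over fixed alphabets [6]–[8], but we know of no corresponding capacity result for rank modulation.

In this work the dimension $d$ and the finite family $\mathcal U$ of forbidden aggressor patterns are arbitrary. Our main result is that for $0<\epsilon<1$ the capacity is 1 exactly when both of the following hold.

1. Some open half-space bounded by a hyperplane through the victim meets every pattern.
2. The inner normals of the closed half-spaces of this kind that meet every pattern positively span $\mathbb R^d$.

We call such families *free*. For $k$ between a fixed power of $\log n$ and $n/4$, a free family costs $O(\log\log(n/k))$ bits per cell, and every other family costs $\Omega(\log(n/k))$. No intermediate order occurs.

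We then find the exact order of the redundancy of free families in three cases: arbitrary families with $d\le2$, nearest-neighbor families in any dimension, and symmetric capacitive coupling models of any finite range in any dimension. In the same range of $k$, it is either $\Theta(1)$ or $\Theta(\log\log(n/k))$, and we give the criterion. For instance, consider a planar array in which each cell has four neighbors. Forbidding two, three, or four simultaneous aggressors costs $\Omega(\log(n/k))$, $\Theta(\log\log(n/k))$, and $\Theta(1)$ bits per cell, respectively.

We do not determine the exact order for the remaining free families with $d\ge3$, nor the value of the capacity when it is below 1. The symmetric two-neighbor constraint of [4] also forbids low-high-low patterns and lies outside our model.

Our starting point is a link with bootstrap percolation. In the process of Bollobás, Smith, and Uzzell [9], a cell $v$ becomes infected once $v+U$ is infected for some $U\in\mathcal U$. Our constraint says that, for every $\lambda$, one step from the cells of rank above $\lambda+k$ infects only cells of rank above $\lambda$. We take the notions of stable direction and droplet from [9], and the second condition above says that $\mathcal U$ is not supercritical in the sense of [9], [10]. Those papers classify families by their critical probability, which gives a different partition from ours. Related counting problems with $k=0$ include consecutive pattern avoidance [11] and labelings of graphs with few peaks [12].

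Section II sets up the model. Section III constructs codes for free families, and Section IV proves the converse. Section V separates the two orders of redundancy, and Section VI adds error correction.

## II. Definitions and Notations

The array is $\Lambda=[N]^d$, where $[N]=\{1,\dots,N\}$, and $n=N^d$. The *cells* of a subset of $\mathbb R^d$ are its integer points. A *ranking* of a set of $s$ cells is a bijection onto $[s]$. To *list* cells in some order is to give them the ranks $1,2,\dots$ in that order. Distances are Euclidean and logarithms are binary.

A *family* $\mathcal U$ is a finite nonempty collection of finite nonempty subsets of $\mathbb Z^d\setminus\{0\}$, called *patterns*.

**Definition 1.** Let $k\ge0$ be an integer. A ranking $\sigma$ of $\Lambda$ satisfies the **$(\mathcal U,k)$-constraint** if, whenever $U\in\mathcal U$ and $\{v\}\cup(v+U)\subseteq\Lambda$,
$$\sigma(v+u)-\sigma(v)\le k\quad\text{for some }u\in U.\tag{1}$$
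The set of these rankings is $B_{n,k}$. The **redundancy per cell** and the **capacity** are
$$\rho(n,k)=\frac1n\log\frac{n!}{|B_{n,k}|},\qquad \operatorname{cap}(\epsilon)=\limsup_{N\to\infty}\frac{\log|B_{n,\lceil n^\epsilon\rceil}|}{\log n!},$$
with $\log 0=-\infty$, and $\rho=\infty$ if $B_{n,k}$ is empty.

**Definition 2.** The sets of **stable** and **strictly stable** vectors are
$$\mathcal S=\Big\{p\in\mathbb R^d:\min_{U\in\mathcal U}\max_{u\in U}\langle p,u\rangle\ge0\Big\},\qquad 
\mathcal S^+=\Big\{p\in\mathbb R^d:\min_{U\in\mathcal U}\max_{u\in U}\langle p,u\rangle>0\Big\}.$$
The family is **free** if

- (F1) $\mathcal S^+\ne\emptyset$, and
- (F2) for every $w\neq0$ there is $p\in\mathcal S$ with $\langle p,w\rangle>0$.

**Example 1.** The single-neighbor constraint of [3] is $\mathcal U=\{\{1\},\{-1\}\}$, which fails (F1). The family $\{\{e_1\}\}$ satisfies (F1) and fails (F2). The family $\{\{e_i,-e_i\}:i\in[d]\}$ forbids high-low-high patterns along every axis and is free. For $d=1$ it is the asymmetric two-neighbor constraint of [4].

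Let $E$ be the union of all the patterns together with the standard basis $e_1,\dots,e_d$, and let $R=\max_{u\in E}|u|$. For $k\geq 1$ we write $q=n/k$. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and all implied constants, depend only on $d$ and $\mathcal U$.

Two elementary bounds will be used repeatedly.

**Lemma 1.** *Let $1\le k\le n$ and $b=\lceil k/4\rceil$. For every ranking $\sigma_0$ of $s$ cells, at least $b^se^{-s-b}$ rankings differ from $\sigma_0$ by less than $k/4$ in every cell. Consequently, if $B_{n,\lfloor k/2\rfloor}\neq\emptyset$, then $\rho(n,k)\le\log q+5$.*

*Proof.* Split $[s]$ into intervals of length $b$ and at most one shorter interval, and permute the ranks inside each interval. An interval of length $r\le b$ gives $r!\ge b^re^{-b}$ choices, which proves the first claim. If $\sigma_0\in B_{n,\lfloor k/2\rfloor}$, all these rankings lie in $B_{n,k}$. Hence $\rho\le\log(n/b)+2\log e\le\log q+5$. ∎

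The set $B_{n,\lfloor k/2\rfloor}$ is nonempty whenever (F1) holds, since listing the cells by nonincreasing $\langle p,\cdot\rangle$, with $p\in\mathcal S^+$, gives a member of $B_{n,0}$. For every family it is nonempty when $k\ge2dRN^{d-1}$, as the lexicographic listing shows.

**Lemma 2.** *For every family, $\rho(n,k)\ge c$ for all large $n$ and all $0\le k\le n/4$.*

*Proof.* Fix $U\in\mathcal U$ and put $s=|U|+1$. Choose $m$ disjoint translates of $\{0\}\cup U$ in $\Lambda$, with $cn\le m\le n/(6s)$. Reveal a uniformly random ranking on these cells one at a time. Given the past, the next rank is at most $n/3$ with probability at least $1/7$, and it exceeds $2n/3$ with probability at least $1/7$. Each translate therefore violates (1) with conditional probability at least $7^{-s}$. So $|B_{n,k}|/n!\le(1-7^{-s})^m$. ∎

By Lemma 2, a bound $\rho\ge cf-C$ in this range implies $\rho\ge c'f$ for some $c'>0$.

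## III. Constraints with Full Capacity

Throughout this section $\mathcal U$ is free. We place almost all the cells in small regions, called droplets, whose ranks can be interleaved at will. The remaining cells receive the lowest ranks.

By (F2) and compactness of the sphere, there is a finite set $\mathcal T\subset\mathcal S$ of unit vectors such that every $w\ne0$ has a positive inner product with one of them. Then
$$D=\{x:\langle p,x\rangle\le1\text{ for all }p\in\mathcal T\}$$
is bounded and contains the unit ball. A **droplet** of scale $\lambda>0$ is a set $D'=z+\lambda D$.

If $v\notin D'$, then $\langle p,v-z\rangle>\lambda$ for some $p\in\mathcal T$. Since $p$ is stable,
$$v\notin D'\ \Longrightarrow\ \text{every }U\in\mathcal U\text{ contains some }u\text{ with }v+u\notin D'.\tag{2}$$

Given an integer $A\ge2$, a *$j$-cube* is a set $A^j(z+[0,1)^d)$ with $z\in\mathbb Z^d$. Its *children* are the $(j-1)$-cubes that it contains.

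**Lemma 3.** *There are an integer $A\ge2$ and a number $0<\eta\le1$ with the following property. For $J\ge1$ and $L=A^J$, a $J$-cube contains droplets that cover all but $L^{d-\eta}$ or fewer of its cells, and that are at distance more than $2R$ from one another and from its boundary.*

*Proof.* Let $\omega=\operatorname{diam}D$ and take $A>\max\{16R,\,8\omega\sqrt d\}$. We work in rounds $j=J,J-1,\dots,1$. In round $j$ put $\ell=A^j$ and consider each $j$-cube inside the given cube, with center $z$. If the ball of radius $\ell/4$ about $z$ meets no droplet from an earlier round, add the droplet $z+\frac{\ell}{8\omega}D$. This droplet lies within $\ell/8$ of $z$. Its distance from the boundary and from all other droplets placed so far is therefore at least $\ell/8>2R$.

After round $j$, each of these balls contains a point $y$ of a droplet of scale at least $\ell/(8\omega)$. Shrink that droplet toward $y$ until its scale is $\ell/(8\omega)$. By convexity the result lies in the original droplet. It also lies within $3\ell/8$ of $z$, and it contains a ball of radius $\ell/(8\omega)>\sqrt d\,\ell/A$. Hence it contains a child of the $j$-cube.

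So every $j$-cube with $1\le j\le J$ has a completely covered child, and at most $(A^d-1)^J$ cells stay uncovered. Define $\eta$ by $A^{d-\eta}=A^d-1$. ∎

The uncovered cells may be far more numerous than $k$, so they cannot be ranked arbitrarily. This is one of the two places where (F1) is used. It lets us choose $w_U\in U$ for each pattern so that the open cone
$$\{p:\langle p,w_U\rangle>0\text{ for all }U\in\mathcal U\}$$
is nonempty. Take linearly independent unit vectors $p_1,\dots,p_d$ in this cone, and for $L=A^J$ define
$$\tau(x)=\big(\lfloor\langle p_1,x\rangle/L^2\rfloor,\dots,\lfloor\langle p_d,x\rangle/L^2\rfloor\big).$$
The level sets of $\tau$ are called **terraces**. Each has at most $C_1L^{2d}$ cells, for a fixed constant $C_1\ge1$. Moreover, $\tau(x+w_U)\ge\tau(x)$ in every coordinate.

**Construction 1.** Let $L=A^J$ with $J\ge1$, and suppose that $2C_1L^{2d}\le k\le n/4$. Place the droplets of Lemma 3 in every $J$-cube that lies within a single terrace. Let $F$ be the set of cells of $\Lambda$ that lie in no droplet. Let $\sigma_0$ list $F$ terrace by terrace, in decreasing lexicographic order of $\tau$. For each droplet, fix a listing of its cells in $\Lambda$ by nonincreasing $\langle p_1,\cdot\rangle$.

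The code $\mathcal C$ consists of all rankings $\sigma$ of $\Lambda$ such that

1. $\sigma$ gives $F$ the ranks $1,\dots,|F|$, and $|\sigma(v)-\sigma_0(v)|<k/4$ for all $v\in F$;
2. the cells of each droplet appear in their fixed relative order.

**Lemma 4.** *We have $\mathcal C\subseteq B_{n,k}$ and*
$$\frac1n\log\frac{n!}{|\mathcal C|}\le CL^{-\eta}\log q+d\log L+C.$$

*Proof.* Let $\sigma\in\mathcal C$ and $\{v\}\cup(v+U)\subseteq\Lambda$. There are three cases.

- Suppose $v$ lies in a droplet. Then $v+w_U$ lies in the same droplet or in $F$. Either way it has a lower rank than $v$.
- Suppose $v\in F$ is within distance $R$ of a droplet $D'$. Choose $u$ by (2). Both $v$ and $v+u$ are within $2R$ of $D'$, so they lie in the same $J$-cube and in no other droplet. They are thus cells of $F$ in the same terrace, and $\sigma_0(v+u)-\sigma_0(v)\le k/2$.
- Suppose $v$ is farther than $R$ from every droplet. Take $u=w_U$. Then $v+u\in F$, and it lies in the terrace of $v$ or in one listed earlier. Again $\sigma_0(v+u)-\sigma_0(v)\le k/2$.

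In the last two cases $\sigma(v+u)-\sigma(v)\le k$. Hence $\sigma\in B_{n,k}$.

Next we bound $s=|F|$. The assumption on $k$ gives $L^2\le N$. A cell whose $J$-cube is not inside one terrace lies within $\sqrt d\,L$ of a hyperplane on which some $\langle p_i,\cdot\rangle$ is a multiple of $L^2$. Only $O(N/L^2)$ such hyperplanes come this close to $\Lambda$, and each accounts for $O(LN^{d-1})$ cells. This gives $O(n/L)$ cells. The other $J$-cubes contribute $O(nL^{-\eta})$ cells by Lemma 3. So $s\le CnL^{-\eta}$.

Let $n_i\le L^d$ be the number of cells of $\Lambda$ in the $i$th droplet. By Lemma 1,
$$|\mathcal C|\ge b^se^{-s-b}\,\frac{(n-s)!}{\prod_i n_i!}\ge n!\,(b/n)^s\,e^{-2n}L^{-dn}.$$
Since $n/b\le4q$, the claim follows. ∎

It remains to balance the two terms of Lemma 4.

**Theorem 1.** *If $\mathcal U$ is free, then for all $1\le k\le n/4$,*
$$\rho(n,k)\le C\log\log q+Ck^{-c}\log q.$$
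*In particular, $\rho(n,k)=O(\log\log q)$ for $(\log n)^{1/c}\le k\le n/4$, and $\log|B_{n,k}|/\log n!\to1$ whenever $k\to\infty$ with $n$.*

*Proof.* Put $L_0=\min\{(\log q)^{1/\eta},\,(k/(2C_1))^{1/(2d)}\}$. If $L_0<A$, then $q$ or $k$ is bounded, and the bound $\rho\le\log q+5$ of Lemma 1 suffices. Otherwise let $L$ be the largest power of $A$ not exceeding $L_0$. Then $\log L\le C\log\log q$ and $L^{-\eta}\le C(1/\log q+k^{-\eta/(2d)})$. Now apply Lemma 4. ∎

**Remark 1.** The asymmetric constraint of [4] has capacity 1 even for $k=1$. This is false for general free families. Take $\mathcal U=\{\{1,-1\},\{2,-2\}\}$ and $k=1$. The lowest cell $v$ of any interval must be among its first two or last two cells, for otherwise two different cells would need the rank $\sigma(v)+1$. The number $a_n$ of permutations with this property satisfies $a_n\le2a_{n-1}+2(n-1)a_{n-2}$. Hence $a_n\le3^n\sqrt{n!}$ and $\operatorname{cap}(0)\le1/2$.

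## IV. Constraints with Capacity Below One

We now show that (F1) and (F2) are both necessary. It is convenient to replace a random ranking by independent labels.

Let $X:\Lambda\to[n]$ be a uniformly random function. It is *valid on* a set $P\subseteq[1,N]^d$ if it satisfies (1) whenever $\{v\}\cup(v+U)\subseteq P$. A *tie* is a pair of distinct cells whose labels differ by at most $k$. For $k\ge1$, a given pair is a tie with probability at most $3/q$.

**Lemma 5.** *Suppose that $m$ events depend on the labels of pairwise disjoint sets of cells, that each has probability at most $\alpha$, and that all of them hold whenever $X\in B_{n,k}$. Then $\rho(n,k)\ge\frac mn\log\frac1\alpha-\log e$.*

*Proof.* We have $|B_{n,k}|\le n^n\alpha^m$ and $n!\ge(n/e)^n$. ∎

The main tool is to thicken a polytope by the zonotope
$$Z=\Big\{\sum_{u\in E}t_uu:\ |t_u|\le2\text{ for all }u\in E\Big\}\supseteq[-2,2]^d.$$
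At each point of the thickened polytope, a single vector $p$ then certifies that a whole half-space of offsets stays inside. This serves the purpose that quasi-stable directions serve in [9].

**Lemma 6.** *Let $Q\subset\mathbb R^d$ be a nonempty convex polytope and let $a\in\mathbb R^d$. There is a function $\Phi:Q+Z\to\mathbb R$ such that for every $y\in Q+Z$ there are $x\in Q$ and $p\in\mathbb R^d$ with the following properties.*

- *(i) We have $y\in x+Z$, and $x$ maximizes $\langle p+a,\cdot\rangle$ on $Q$.*
- *(ii) If $u\in E$ and $\langle p,u\rangle\le0$, then $y+u\in x+Z$.*
- *(iii) If $u\in E$ and $\langle p,u\rangle<0$, then $\Phi(y+u)<\Phi(y)$.*

*Proof.* Let $\beta(t)=(\max\{|t|-1,0\})^2$, which is convex and differentiable. Define
$$\Phi(y)=\min\Big\{\sum_{u\in E}\beta(t_u)-\langle a,x\rangle:\ x\in Q,\ |t_u|\le2,\ x+\sum_{u\in E}t_uu=y\Big\},$$
and let $(x,t)$ attain the minimum. This is a convex program whose constraints are all affine, so the equality constraint has a Lagrange multiplier $p$ [13, Sec. 28]. That is, $(x,t)$ minimizes
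$$\sum_{u\in E}\big(\beta(t_u)-t_u\langle p,u\rangle\big)-\langle p+a,x\rangle$$
over the product $Q\times[-2,2]^E$. This gives (i). It also shows that each $t_u$ minimizes $\beta(t)-t\langle p,u\rangle$ on $[-2,2]$.

If $\langle p,u\rangle\le0$, this function has a positive derivative on $(1,2]$. So $t_u\le1$, and replacing $t_u$ by $t_u+1$ proves (ii). If $\langle p,u\rangle<0$, the derivative is positive on $[-1,2]$, so $t_u<-1$. Then $\beta(t_u+1)=0<\beta(t_u)$, which proves (iii). ∎

When $x+Z\subseteq[1,N]^d$, let $g(x)$ be the smallest label of a cell of $x+Z$. The next two lemmas describe how these local minima behave.

**Lemma 7.** *Let $Q$ be a nonempty convex polytope with $Q+Z\subseteq[1,N]^d$. Suppose that $X$ is valid on $Q+Z$ and has no tie there. Then there are $p\in\mathcal S^+$ and a maximizer $x$ of $\langle p,\cdot\rangle$ on $Q$ such that $g(x)=\min_Qg$.*

*Proof.* Let $y$ be the cell of $Q+Z$ with the smallest label, and apply Lemma 6 with $a=0$. By (i), $g(x)=X(y)=\min_Qg$. If $p\notin\mathcal S^+$, some pattern $U$ has $\langle p,u\rangle\le0$ for all $u\in U$. By (ii), $y+U\subseteq Q+Z$. As there is no tie, every label on $y+U$ exceeds $X(y)+k$. This contradicts validity. ∎

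Suppose now that (F2) fails. Then there is $w\ne0$ with $\langle p,w\rangle\ge0$ for all $p\in\mathcal S$. Scale $w$ so that $|w|>\operatorname{diam}Z$. Let $K$ be an integer upper bound on the number of cells in any translate of $[0,w]+Z$, where $[0,w]$ is the segment. The following lemma is the counterpart of droplet growth for supercritical families [9], [10].

**Lemma 8.** *Let $w$ and $K$ be as above, and let $Q=[x_0,x_0+w]$ satisfy $Q+Z\subseteq[1,N]^d$. If $X$ is valid on $Q+Z$, then $g(x_0+w)\le g(x_0)+Kk$.*

*Proof.* Apply Lemma 6 with $a=w$. Let $y$ be a cell of $Q+Z$ outside $x_0+w+Z$. By (i), its point $x$ differs from $x_0+w$, so $\langle p+w,w\rangle\le0$. Thus $\langle p,w\rangle<0$, and $p\notin\mathcal S$.

Some pattern $U$ therefore has $\langle p,u\rangle<0$ for all $u\in U$. By (ii), $y+U\subseteq Q+Z$. Validity gives $u\in U$ with $X(y+u)\le X(y)+k$, and $\Phi(y+u)<\Phi(y)$ by (iii).

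Start from a cell that attains $g(x_0)$ and repeat this step. Since $\Phi$ decreases, no cell is visited twice. So we reach $x_0+w+Z$ in fewer than $K$ steps. ∎

**Theorem 2.** *If $\mathcal U$ is not free, then $\rho(n,k)\ge c\log q$ for all large $n$ and all $1\le k\le n/4$.*

*Proof.* Suppose that (F1) fails. By Lemma 7 with $Q$ a point, a member of $B_{n,k}$ has a tie in every translate of $Z$ inside $[1,N]^d$. For a given translate this has probability at most $C/q$, and there are at least $cn$ disjoint translates. Lemma 5 gives $\rho\ge c\log q-C$.

Suppose that (F2) fails. Extend $w$ to an orthogonal basis of vectors of length $|w|$. The lattice generated by this basis contains an $m\times\dots\times m$ grid, with $m\ge cN$, whose convex hull plus $Z$ lies in $[1,N]^d$. The sets $x+Z$, for $x$ in the grid, are pairwise disjoint. So the values $g(x)$ are independent, and each takes any given value with probability at most $K/n$.

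The grid has $m^{d-1}$ rows of the form $x_0,x_0+w,\dots,x_0+(m-1)w$. If $X\in B_{n,k}$, Lemma 8 shows that the sequence $g(x_0+jw)-jKk$ is nonincreasing along each row. Its terms lie in a fixed interval of at most $n+mKk$ integers. For one row, this has probability at most
$$\binom{n+mKk+m}{m}\Big(\frac Kn\Big)^m\le\Big(C\Big(\frac1m+\frac1q\Big)\Big)^m\le\big(Cq^{-1/d}\big)^m.$$
The last step uses $m\ge cn^{1/d}\ge cq^{1/d}$. Since $m^d\ge cn$, Lemma 5 again gives $\rho\ge c\log q-C$.

In both cases Lemma 2 removes the additive constant. ∎

Since $\log|B_{n,k}|=\log n!-n\rho(n,k)$, Theorems 1 and 2 together give our main result.

**Corollary 1.** *For every dimension $d$, every family $\mathcal U$, and every $0<\epsilon<1$, we have $\operatorname{cap}(\epsilon)=1$ if and only if $\mathcal U$ is free. If $\mathcal U$ is not free, then $\operatorname{cap}(\epsilon)\le1-c(1-\epsilon)$.*

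## V. The Redundancy of Full-Capacity Constraints

The double logarithm in Theorem 1 is necessary for some free families and avoidable for others. We give a sufficient condition for each behavior in every dimension, and then identify cases in which one of the two conditions must hold.

**Definition 3.** A family is **flexible** if $\mathcal S^+$ contains $d$ affine lines with linearly independent directions. It is **rigid** if there is a convex polytope $Q$ of positive dimension, with integer vertices, on which $\langle p,\cdot\rangle$ has a unique maximizer for every $p\in\mathcal S^+$.

A flexible family is free, because no $w\ne0$ is orthogonal to all $d$ lines. Each line yields a wall of bounded thickness that satisfies the constraint with no help from other cells.

**Lemma 9.** *Let $p+\mathbb Ra\subseteq\mathcal S^+$, where $|a|=1$. For every sufficiently large $T$, there is a real function $h$ on the wall $W=\{x:|\langle a,x\rangle|\le T\}$ with the following property. For all $x\in W$ and $U\in\mathcal U$, some $u\in U$ satisfies $x+u\in W$ and $h(x+u)>h(x)$.*

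*Proof.* The function $\lambda\mapsto\min_U\max_{u\in U}\langle p+\lambda a,u\rangle$ is positive, continuous, and piecewise linear with finitely many pieces. It is therefore bounded below by some $\kappa>0$. Put $\delta=\kappa/R^2$ and
$$h(x)=\langle p,x\rangle-\tfrac\delta2\langle a,x\rangle^2.$$
Given $x$ and $U$, let $s=\langle a,x\rangle$ and choose $u\in U$ with $\langle p-\delta sa,u\rangle\ge\kappa$. Then
$$h(x+u)-h(x)=\langle p-\delta sa,u\rangle-\tfrac\delta2\langle a,u\rangle^2\ge\kappa/2.$$

Let $\mu$ be the least nonzero value of $|\langle a,\cdot\rangle|$ on $E$, and let $T\ge R+|p|R/(\delta\mu)$. If $s\langle a,u\rangle\le0$, then $|s+\langle a,u\rangle|\le\max\{|s|,R\}\le T$. Otherwise $\delta\mu|s|\le\delta s\langle a,u\rangle<|p|R$, so $|s|\le T-R$. In both cases $x+u\in W$. ∎

**Theorem 3.** *If $\mathcal U$ is flexible, then $\rho(n,k)\le C$ for all $n$ and all $k\ge0$.*

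*Proof.* It suffices to treat $k=0$. Call a ranking of a finite set $P\subset\mathbb Z^d$ *strict* if it satisfies (1) with $k=0$ whenever $\{v\}\cup(v+U)\subseteq P$. Let $2^{-r(P)}$ be the probability that a uniform ranking of $P$ is strict, with $r(\emptyset)=0$. By (F1) a strict ranking exists, so $r(P)\le|P|\log|P|$.

Let $a_1,\dots,a_d$ be the unit directions of the lines, and fix one $T\ge R$ that works for all of them in Lemma 9. Cut $P$ by a translate of one of the walls. Let $F$ be the part of $P$ in the wall, and let $P_-$ and $P_+$ be the parts on its two sides. Fix a listing of $F$ by nonincreasing values of the translated function $h$.

Consider a ranking of $P$ that begins with this listing and induces strict rankings on $P_-$ and $P_+$. We claim that it is strict. For $v\in F$ this is Lemma 9. For $v\in P_\pm$, a set $v+U\subseteq P$ cannot reach across the wall. So it either meets $F$, whose ranks are lower, or lies in $P_\pm$, where the ranking is strict.

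A uniform ranking begins with the given listing with probability at least $|P|^{-|F|}$. Conditioned on this, the induced rankings of $P_-$ and $P_+$ are independent and uniform. Hence
$$r(P)\le|F|\log|P|+r(P_-)+r(P_+).\tag{3}$$

Let $f(\ell)$ be the supremum of $r(P)/|P|$ over the nonempty sets $P$ on which every $\langle a_i,\cdot\rangle$ stays in an interval of length $\ell$. For $\ell<9T$ these sets have bounded size, so $f(\ell)\le C$.

Let $\ell\ge9T$, so that $|P|\le C\ell^d$. The middle third of the interval for $a_1$ holds at least $\ell/(18T)$ disjoint walls. One of them contains at most $18T|P|/\ell$ cells of $P$, and we cut there. Cut the two parts in the same way along $a_2$, and continue up to $a_d$. At most $18dT|P|/\ell$ cells fall in walls, and on each final part every $\langle a_i,\cdot\rangle$ stays in an interval of length $2\ell/3$. By (3),
$$f(\ell)\le f(2\ell/3)+\frac{C\log\ell}{\ell}.$$
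The added terms have a bounded sum over a geometric sequence of scales. So $f$ is bounded, and $\rho(n,0)=r(\Lambda)/n\le C$. ∎

For a rigid family, Lemma 7 forces minima to sit at vertices in any region without ties. We show that this costs a constant number of bits per cell at every scale.

Let $Q\subset\mathbb R^m$ be an $m$-dimensional convex polytope with integer vertices, where $m\ge1$. A ranking of $\{0,\dots,L-1\}^m$ has the *vertex property* if the lowest integer point of $x+tQ$ is a vertex of $x+tQ$ whenever $x\in\mathbb Z^m$, $t$ is a positive integer, and $x+tQ\subseteq[0,L-1]^m$.

**Lemma 10.** *There are an integer $A\ge3$ and a constant $c>0$, depending only on $Q$, such that for $L=A^J$ a uniform ranking has the vertex property with probability at most $2^{-cJL^m}$.*

*Proof.* Let $Q$ have $\nu$ vertices, put $t_0=2\nu\,m!$, and take an odd $A>2t_0\operatorname{diam}Q+1$. Taking sums of $t$ terms from $m+1$ affinely independent vertices shows that $tQ$ contains at least $\binom{t+m}{m}\ge t^m/m!$ integer points.

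Assume the vertex property. Let $H$ be a $j$-cube in $[0,L)^m$ with $1\le j\le J$. Its children have side $r=A^{j-1}$. Let $y$ be the lowest point of the central child.

The point $y$ lies in at least $(t_0r)^m/m!\ge2\nu r^m$ integer translates of $t_0rQ$. By the choice of $A$, they all lie in the convex hull of the integer points of $H$. Each of them has a vertex whose rank is at most that of $y$, and a point is a vertex of at most $\nu$ of them. So at least $2r^m-1\ge r^m$ points of $H$ are lower than $y$. Thus the following event occurs:
$$\mathcal E_H:\quad\text{the }r^m\text{ lowest points of }H\text{ all avoid the central child.}$$
For a uniform ranking, $\Pr[\mathcal E_H]\le(1-A^{-m})^{r^m}$.

Read the points of $H$ in order of rank and record which child contains each of them. This gives a multi-permutation $\pi_H$, which determines $\mathcal E_H$. As in the decomposition used in [4, Sec. III], a ranking of $H$ corresponds bijectively to $\pi_H$ together with a ranking of each child. Iterating, a ranking of the whole cube corresponds bijectively to an unrestricted choice of all the $\pi_H$. The events $\mathcal E_H$ are therefore mutually independent.

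There are $L^m/(Ar)^m$ cubes at level $j$. So all the events occur with probability at most $(1-A^{-m})^{JL^m/A^m}$. ∎

**Theorem 4.** *If $\mathcal U$ is rigid, then $\rho(n,k)\ge c\log\log q$ for all large $n$ and all $1\le k\le n/4$.*

*Proof.* By Lemma 2 we may assume that $q$ is large. Let $Q$ be as in Definition 3, of dimension $m$ and translated to have a vertex at the origin. Choose a basis $b_1,\dots,b_d$ of $\mathbb Z^d$ whose first $m$ vectors generate $\mathbb Z^d\cap\operatorname{span}Q$. In these coordinates Lemma 10 applies to $Q$. Let $A$ be given by that lemma, and let $L=A^J$ be the largest power of $A$ with $L^{2d}\le\log q$.

Fix an integer $s>\operatorname{diam}Z$. Consider a region
$$P=\phi([0,L-1]^d)+Z\subseteq[1,N]^d,\qquad\text{where }\phi(z)=v_0+s\sum_{i=1}^dz_ib_i,\quad v_0\in\mathbb Z^d.$$
It has $O(L^d)$ cells. The values $g(\phi(z))$, for $z\in\{0,\dots,L-1\}^d$, are independent and identically distributed. Fixing $z_{m+1},\dots,z_d$ splits them into $L^{d-m}$ slices. With equal values ordered at random, they define independent uniform rankings of the slices.

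Suppose that $X$ is valid on $P$ and has no tie there. Then the values $g(\phi(z))$ are distinct. The map $\phi$ sends each copy of $tQ$ in a slice to a translate of $stQ$. By Lemma 7 and rigidity, $g$ attains its minimum on this translate at a vertex. So every slice has the vertex property. Allowing for the possibility of a tie, Lemma 10 gives
$$\Pr[X\text{ is valid on }P]\le CL^{2d}/q+2^{-cJL^d}.$$
For large $q$ the first term is at most $q^{-1/2}\le2^{-L^{2d}/2}\le2^{-JL^d/2}$. So the sum is at most $2^{1-cJL^d}$.

Since $L^{2d}\le\log n$, the array holds at least $cn/L^d$ disjoint regions of this form. Lemma 5 gives $\rho\ge cJ-C\ge c\log\log q-C$, and Lemma 2 removes the additive constant. ∎

By Theorems 3 and 4, no family is both flexible and rigid. We now describe three cases in which every family is one or the other.

A *nearest-neighbor family* has all its patterns inside $\{\pm e_1,\dots,\pm e_d\}$.

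A *symmetric coupling family* is given by finitely supported weights $\gamma:\mathbb Z^d\setminus\{0\}\to[0,\infty)$ with $\gamma(u)=\gamma(-u)$, and by a tolerance $0\le\theta<\Gamma$, where $\Gamma$ is the total weight. Its patterns are the subsets of the support whose weight exceeds $\theta$. Thus a cell is a victim when the total coupling to its aggressors is above the tolerance. Let $\gamma_*$ be the largest total weight on a line through the origin.

**Lemma 11.** *In each of the following cases, the family is flexible if the stated condition holds, and rigid otherwise.*

- *(a) For $d=2$, the condition is that $\mathcal S^+$ contains a closed half of the unit circle. For $d=1$, every family is rigid.*
- *(b) For a nearest-neighbor family, the condition is that $\mathcal S^+$ meets each of the $d$ coordinate hyperplanes.*
- *(c) For a symmetric coupling family, the condition is $\theta\ge(\Gamma+\gamma_*)/2$. Such a family is free if and only if $\theta\ge\Gamma/2$.*

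*Proof.* If $\mathcal S^+$ misses $u^\perp$ for some nonzero integer vector $u$, then the family is rigid, with $Q=[0,u]$. Since $0\notin\mathcal S^+$, this settles $d=1$.

(a) The complement of $\mathcal S^+$ is the union, over $U\in\mathcal U$, of the rational cones $\{p:\langle p,u\rangle\le0\text{ for all }u\in U\}$. Let $Y$ be a finite set consisting of nonzero integer generators of all these cones. The condition holds if and only if some $a\ne0$ has $\langle a,y\rangle<0$ for all $y\in Y$. This is equivalent to $0\notin\operatorname{conv}Y$.

In that case the vectors $a$ form an open set, and each line $\{p:\langle a,p\rangle=1\}$ lies in $\mathcal S^+$. Two nonparallel choices of $a$ show that the family is flexible.

Otherwise, take a minimal subset of $Y$ with $0$ in its convex hull. After positive scaling, it consists of two opposite integer vectors, or of three pairwise nonparallel integer vectors with sum zero. Rotating them by a right angle gives an integer segment or triangle $Q$. Replacing $Q$ by $-Q$ if necessary, the original vectors are its outer edge normals. A vector $p$ with more than one maximizer on $Q$ is a nonnegative multiple of one of these normals, so $p\notin\mathcal S^+$. Hence the family is rigid.

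(b) If $\mathcal S^+$ misses some $e_i^\perp$, the family is rigid. If $p\in\mathcal S^+\cap e_i^\perp$, then every offset $u$ with $\langle p,u\rangle>0$ is orthogonal to $e_i$. Hence $p+\mathbb Re_i\subseteq\mathcal S^+$.

(c) By symmetry, the offsets with $\langle p,u\rangle\le0$ have total weight $(\Gamma+\gamma(p^\perp))/2$, where $\gamma(p^\perp)$ is the weight of the offsets orthogonal to $p$. So
$$p\in\mathcal S^+\iff\gamma(p^\perp)\le2\theta-\Gamma.$$
If $\theta<\Gamma/2$, then $\mathcal S^+$ is empty. Otherwise it is dense, and the family is free.

If $2\theta-\Gamma<\gamma_*$, then $\mathcal S^+$ misses $u^\perp$ for an offset $u$ on a heaviest line, and the family is rigid. Otherwise every $p\notin\mathcal S^+$ is orthogonal to two independent offsets. The complement of $\mathcal S^+$ then lies in finitely many subspaces of codimension 2. A generic line in any given direction misses them, so the family is flexible. ∎

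Lemmas 1, 2, and 11 and Theorems 1–4 yield the following classification.

**Corollary 2.** *Suppose that $d\le2$, or that $\mathcal U$ is a nearest-neighbor family or a symmetric coupling family in any dimension. Then, uniformly for large $n$ and $k\le n/4$,*
$$\rho(n,k)=\begin{cases}\Theta(1),&\mathcal U\text{ flexible, and }k\ge0,\\[2pt] \Theta(\log\log(n/k)),&\mathcal U\text{ free but not flexible, and }k\ge(\log n)^C,\\[2pt] \Theta(\log(n/k)),&\mathcal U\text{ not free, }k\ge1,\text{ and }B_{n,\lfloor k/2\rfloor}\ne\emptyset.\end{cases}$$
*The last condition holds in particular when $k\ge2dRN^{d-1}$.*

**Example 2.** Forbidding high-low-high patterns along every axis belongs to the middle class in every dimension. Next, forbid any $t$ aggressors among the $2d$ nearest neighbors, where $1\le t\le2d$. Here $\Gamma=2d$, $\gamma_*=2$, and $\theta=t-1$. In the ranges of Corollary 2, the redundancy is logarithmic for $t\le d$, doubly logarithmic for $t=d+1$, and bounded for $t\ge d+2$.

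## VI. The Capacity of Constrained Codes with Error Correction

A constraint does not prevent cells of nearby ranks from exchanging places. Following [4], we measure such errors by the *inversion distance*, the number of pairs of cells that two rankings order differently. This is the Kendall $\tau$ distance between the two lists of cells.

Let $M(n,\Delta)$ be the largest size of a set of rankings with pairwise inversion distance at least $\Delta$. Let $M(n,k,\Delta)$ be the largest size of such a set inside $B_{n,k}$. The standard averaging argument of Bassalygo and Elias relates the two.

**Lemma 12.** *For every family, $2^{-n\rho(n,k)}M(n,\Delta)\le M(n,k,\Delta)\le M(n,\Delta)$.*

*Proof.* The upper bound is immediate. For the lower bound, apply one uniformly random permutation of the cells to all the words of an optimal unconstrained code. Distances are preserved, and each word lands in $B_{n,k}$ with probability $2^{-n\rho(n,k)}$. Some permutation keeps at least the expected number of words. ∎

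Barg and Mazumdar [14, Thm. 3.1] proved that $\log M(n,\lceil n^{\epsilon_2}\rceil)/\log n!\to\min\{1,2-\epsilon_2\}$ for $0\le\epsilon_2<2$. Together with Lemma 12 and Theorem 1, this shows that the formula found in [4] for the asymmetric constraint on a row holds for every free family.

**Theorem 5.** *Let $\mathcal U$ be a free family in any dimension, and let $0<\epsilon_1<1$ and $0\le\epsilon_2<2$. Then*
$$\lim_{N\to\infty}\frac{\log M(n,\lceil n^{\epsilon_1}\rceil,\lceil n^{\epsilon_2}\rceil)}{\log n!}=\begin{cases}1,&0\le\epsilon_2\le1,\\ 2-\epsilon_2,&1<\epsilon_2<2.\end{cases}$$
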